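# The Limits of Individual Fairness in Proportional Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kellerhals and Peters (NeurIPS'24) showed that one clustering can be both 2-individually fair and $(1+\sqrt2)$-proportionally fair. In the same setting, proportional fairness on its own was recently improved to the optimal factor 2. We show that the joint guarantee cannot be improved: among 2-individually fair clusterings, the optimal factor for proportional fairness is exactly $1+\sqrt2$.

We then answer the question of Jung, Kannan, and Lutz (FORC'20) of whether Euclidean spaces admit a better constant than 2 for individual fairness. They do not. In every dimension $D\ge2$, the optimal factor for $k$ centers is $2-\Theta(1/k^2)$. Finally, we classify all geodesic spaces under the Droop quota: trees admit exact individual fairness, and in every other such space the optimal factor is 2.

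## 1 Two notions of fair clustering

Suppose that $k$ centers have to serve $n$ agents in a metric space. Any $n/k$ agents then have a claim to one center, and there are two established ways to make this claim precise. The *individual fairness* of Jung et al. [9] asks that each agent find a center within the radius containing her $n/k$ nearest agents. The *proportional fairness* of Chen et al. [3] asks that no $n/k$ agents can all gain by moving to one new center. Both can be unattainable, so both are relaxed by a multiplicative factor.

Kellerhals and Peters [11] connected the two notions. When agents can be chosen as centers, every outcome satisfying their axiom mJR is 2-individually fair and $(1+\sqrt2)$-proportionally fair. These were the best factors known for each notion separately, so it appeared that nothing is lost by asking for both.

Two questions remained. First, Cookson et al. [5] have since shown that 2-proportionally fair outcomes always exist in this setting. Can an outcome attain the factor 2 for both notions? Second, the optimality of 2 for individual fairness rests on a specially built graph metric. In Euclidean space the known lower bound is $\sqrt2$, and whether 2 can be improved there was asked in [9] and again in [11]. We answer both questions.

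**Our contributions.** In Section 2 we show that the two optimal factors are incompatible. For $2\le\alpha<1+\sqrt2$, guaranteeing $\alpha$-proportional fairness together with $\beta$-individual fairness requires
$$\beta\ \ge\ 1+\frac{\alpha+1}{\alpha(\alpha-1)}\ >\ 2 .$$
Hence neither number in the guarantee of [11] can be lowered while keeping the other. In particular, no rule satisfying mJR improves on $1+\sqrt2$. The incompatibility persists if centers may be placed anywhere along the edges of a network.

In Section 3 we turn to $\mathbb R^D$ with freely placed centers. For all $D\ge2$ and $k\ge8$, the optimal factor for individual fairness lies between
$$2-\frac{40}{k^2}\qquad\text{and}\qquad 2-\frac1{256k^2}.$$
The lower bound holds in the plane. The upper bound comes from a greedy algorithm and does not depend on the dimension.

In Section 4 we identify cycles as the cause of the factor 2. Under the Droop quota, the optimal factor is 1 in geodesic spaces without cycles and 2 in all other geodesic spaces. Under the usual quota $n/k$, three disjoint cycles force the factor 2. This covers all normed spaces and all complete connected Riemannian manifolds of dimension at least two.

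We do not determine the optimal factor for proportional fairness alone when the candidate set is arbitrary. That problem remains open.

**Related work.** For individual fairness, Jung et al. [9] proved the upper bound 2, a matching lower bound in general metrics, and the Euclidean lower bound $\sqrt2$. Their algorithm repeatedly picks a smallest ball and discards the balls meeting it, as does Plesník's algorithm for weighted $k$-center [14]. Our Euclidean algorithm keeps this scheme and changes the choice of the ball and its center. Our argument for trees is the classical greedy covering argument (see, e.g., [10]), which we include for completeness.

For proportional fairness, Chen et al. [3] obtained the factor $1+\sqrt2$. Micha and Shah [13] obtained 2 in Euclidean space and 1 on trees. With arbitrary candidate sets, Cookson et al. [4] proved a lower bound of 2.1508. When agents are candidates, the optimal factor is 2 [5]. Together with [11], this gives outcomes that are 2-proportionally and 3-individually fair. The axiom mJR adapts an axiom of Brill and Peters [2], and a stronger axiom is studied by Aziz et al. [1]. Dickerson et al. [6] argue for studying which fairness notions are compatible.

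Our constructions borrow two standard devices: three cyclically arranged groups of agents, and distant copies of a gadget of which one receives too few centers [3, 13]. We also use the familiar gap between fractional and integral covers of odd cycles. Filtser and Filtser [7] separate trees from networks with cycles for $\beta$-plurality points, which correspond to proportional fairness with one center and the Droop quota [12].

**Model and notation.** An instance consists of agents $N=[n]$ and candidates $C$ in a metric space $(\mathcal X,d)$, and a number $k\in\mathbb N^+$. Several agents may share a location. We always assume that every agent's location is a candidate, written $N\subseteq C$. We write $N=C$ if there are no other candidates.

An *outcome* is a set $W\subseteq C$ of at most $k$ *centers*. Let $d(i,W)=\min_{w\in W}d(i,w)$, and let $B(x,r)$ be the closed ball of radius $r$ around $x$.

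A group of agents is *large* if it has at least $n/k$ members. Under the *Droop quota*, a group is large if it has more than $n/(k+1)$ members. We use the first convention unless stated otherwise. In both cases there are no $k+1$ pairwise disjoint large groups. Every guarantee for the Droop quota also holds for the quota $n/k$.

## 2 Combining proportional and individual fairness

We begin with the two definitions. Let $r(i)$ be the smallest radius for which the agents in $B(i,r(i))$ form a large group.

**Definition 1** ([9]). An outcome $W$ is *$\beta$-individually fair* if $d(i,W)\le\beta\,r(i)$ for all $i\in N$.

**Definition 2** ([3]). A group $N'$ *deviates* to $c\in C$ if $\alpha\,d(i,c)<d(i,W)$ for all $i\in N'$. An outcome $W$ is *$\alpha$-proportionally fair* if no large group deviates to any candidate.

An outcome satisfies *mJR* if the following holds for every $y\ge 0$: whenever a large group lies within distance $y$ of a candidate, some member of the group lies within distance $y$ of a center. Such outcomes exist, and each of them is 2-individually fair and $(1+\sqrt2)$-proportionally fair [11].

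### 2.1 Centers chosen among the agents

In the following instance, individual fairness leaves only three possible positions for a center. Each of them is beaten by a candidate that narrowly violates individual fairness.

**Theorem 1.** *Let $2\le\alpha<1+\sqrt2$ and $2\le\beta<1+\frac{\alpha+1}{\alpha(\alpha-1)}$. There is an instance with $N=C$ and $k=5$ in which no outcome is both $\alpha$-proportionally fair and $\beta$-individually fair.*

*Proof.* Choose $s$ with $\beta-1<s<\frac{\alpha+1}{\alpha(\alpha-1)}$. Then $(\alpha-1)s<1+1/\alpha$, so there is a $t>0$ with
$$\alpha t<1\qquad\text{and}\qquad \alpha s<1+t+s. \tag{1}$$
As $\alpha\ge2$, we have $t<\frac12$ and $1<s<\frac32$. In particular, $t+s<2$.

A *gadget* is a graph with vertices $h_i,x_i,c_i$ for $i\in\mathbb Z_3$ and the following edges:

- $x_i$ is joined to $h_{i+1}$ and to $h_{i+2}$ by edges of length 1;
- $c_i$ is joined to $h_{i+1}$ by an edge of length $t$ and to $h_i$ by an edge of length $s$.

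We use shortest-path distances. Since $t+s<2$, any two of $h_0,h_1,h_2$ are at distance $t+s$.

Place 18 agents on each $h_i$ and one agent on each other vertex. Take three gadgets, with distance 100 between vertices of different gadgets. Then $n=180$ and $n/k=36$. The ball of radius 1 around $x_i$ contains more than 36 agents, so $r(x_i)\le1$.

Let $W$ be $\beta$-individually fair. Some gadget contains at most one center. Each of its vertices $x_i$ needs a center within distance $\beta<1+s$, so the gadget contains exactly one.

- The center is not $h_i$, because $d(h_i,x_i)=1+t+s$.
- The center is not $c_i$. The neighbors of $x_{i+1}$ are $h_i$ and $h_{i+2}$, at distances $s$ and $2t+s$ from $c_i$. Thus $d(c_i,x_{i+1})=1+s$.

So the center is some $x_i$. The agents on $h_{i+1}$ are at distance 1 from $W$ and at distance $t$ from $c_i$. The agents on $h_i$ are at distance $1+t+s$ from $W$ and at distance $s$ from $c_i$. By (1), these 36 agents deviate to $c_i$. ∎

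The choice $\beta=2$ is admissible for every $\alpha\in[2,1+\sqrt2)$, since $\alpha+1>\alpha(\alpha-1)$ in this range. Together with the guarantee of [11], we obtain the exact threshold.

**Corollary 2.** *The least $\alpha$ such that every instance with $N\subseteq C$ has a 2-individually fair and $\alpha$-proportionally fair outcome is $1+\sqrt2$. The same holds with mJR in place of 2-individual fairness, and both statements remain true for $N=C$.*

At the other end, Theorem 1 shows that a rule attaining the factor $\alpha=2$ of [5] cannot guarantee $\beta$-individual fairness for any $\beta<\frac52$.

### 2.2 Centers anywhere in a network

One might hope to escape Theorem 1 by placing centers between the agents. We show that this does not lower the threshold. A *network* is a connected graph with edge lengths in which the interior points of the edges also belong to the metric space.

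**Theorem 3.** *Let $2\le\alpha<1+\sqrt2$ and $2\le\beta<1+\frac{2\alpha+1}{\alpha^2}$. There is an instance on a network $\mathcal X$ with $C=\mathcal X$ and $k=7$ in which no outcome is both $\alpha$-proportionally fair and $\beta$-individually fair.*

Again, $\beta=2$ is admissible for every $\alpha$ in the stated range.

*Proof.* Since $\alpha(\beta-1)<2+1/\alpha$, we can choose $s>\beta-1$ and $t>0$ with
$$\alpha t<1\qquad\text{and}\qquad\alpha s<2+t .$$
Then $s>1$ and $t+s<2$.

A gadget now consists of a set $H$ of five *heavy* vertices and two kinds of *hubs*:

- for each triple $A\subseteq H$, a hub $x_A$ joined to the vertices of $A$ by edges of length 1;
- for each pair $P\subseteq H$ and each $j\in H\setminus P$, a hub $c_{j,P}$ joined to $j$ by an edge of length $t$ and to both vertices of $P$ by edges of length $s$.

Distinct heavy vertices are at distance $t+s$. Place 40 agents on each heavy vertex and one on each $x_A$. Take four gadgets and connect them in a row by edges of length 100 between heavy vertices. Then $n=840$, $n/k=120$, and $r(x_A)\le1$.

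Let $W$ be $\beta$-individually fair, and assign each center to a nearest gadget. Some gadget is assigned at most one center, and all other centers are at distance at least 50 from it. It is therefore assigned exactly one center $w$, and
$$d(w,x_B)<1+s\quad\text{for all triples }B\text{ of this gadget.}\tag{2}$$
A heavy vertex $j$ is at distance $1+t+s$ from $x_B$ whenever $j\notin B$. So $w$ is neither a heavy vertex nor on a connecting edge. Thus $w$ lies on an edge between a hub $y$ and a heavy vertex $j$, say at distance $a$ from $y$ along that edge. A path that leaves this edge through $j$ and ends in another heavy vertex has length at least $t+s$. We distinguish three cases.

*Case 1: $y=c_{j',P}$.* All heavy vertices other than $j'$ are at distance at least $s$ from $y$. So all heavy vertices outside $\{j,j'\}$ are at distance at least $s$ from $w$. For a triple $B$ of them, $d(w,x_B)\ge1+s$, contradicting (2).

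*Case 2: $y=x_A$ and $a\ge s-1$.* All heavy vertices other than $j$ are at distance at least $\min\{1+a,t+s\}\ge s$ from $w$. A triple $B$ of them differs from $A$, so every path from $w$ to $x_B$ passes through $B$. Again $d(w,x_B)\ge1+s$, contradicting (2).

*Case 3: $y=x_A$ and $a<s-1$.* Pick $j'\in A\setminus\{j\}$ and let $P=H\setminus A$. Then $d(w,j')\ge1>\alpha t$. Every path from $w$ to a vertex $l\in P$ passes through $A$, so
$$d(w,l)\ \ge\ (1-a)+t+s\ >\ 2+t\ >\ \alpha s .$$
Hence the 120 agents on $P\cup\{j'\}$ deviate to $c_{j',P}$. ∎

## 3 Individual fairness in Euclidean space

We now consider individual fairness on its own, with $C=\mathcal X=\mathbb R^D$ and the Euclidean norm.

**Theorem 4.**

1. *For all $D$ and $k$, every instance in $\mathbb R^D$ has a $\big(2-\frac1{256k^2}\big)$-individually fair outcome, even under the Droop quota.*
2. *For every $k\ge8$, there is an instance in $\mathbb R^2$ with no $\big(2-\frac{40}{k^2}\big)$-individually fair outcome.*

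### 3.1 The lower bound

Our instances are built from odd cycles that are almost straight at the scale of one step. We define them in arbitrary metric spaces, as we need them again in Section 4.

**Definition 3.** Let $\lambda\le2$ and $\rho>0$. A *$\lambda$-necklace* of *scale* $\rho$ and odd *length* $m\ge5$ consists of points $v_i,u_i$ for $i\in\mathbb Z_m$ such that

- $d(u_i,v_i)\le\rho$ and $d(u_i,v_{i+1})\le\rho$ for all $i$, and
- $d(v_i,v_j)\ge2\lambda\rho$ whenever $j\notin\{i-1,i,i+1\}$.

Two necklaces of scales $\rho$ and $\rho'$ are *separated* if their distance exceeds $2(\rho+\rho')$.

**Lemma 5.** *Let $\beta<\lambda$ and $C=\mathcal X$.*

1. *If $\mathcal X$ contains a $\lambda$-necklace, then some instance in $\mathcal X$ has no $\beta$-individually fair outcome under the Droop quota.*
2. *If $\mathcal X$ contains three pairwise separated $\lambda$-necklaces of total length $2k-1$, then some instance in $\mathcal X$ with $k$ centers has no $\beta$-individually fair outcome under the quota $n/k$.*

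*Proof.* Place one agent on each $v_i$ and $M$ agents on each $u_i$. The ball $B(v_i,\rho)$ contains at least $2M+1$ agents. If groups of this size are large, then $r(v_i)\le\rho$.

Among any three indices in $\mathbb Z_m$, two are non-adjacent. The corresponding points are more than $2\beta\rho$ apart, so a center is within distance $\beta\rho$ of at most two of the $v_i$. Serving all of them therefore takes at least $(m+1)/2$ centers.

For (1), let $k=(m-1)/2$ and $M=m$. Then $n=m(m+1)$, so $n/(k+1)=2m<2M+1$. Hence $k+1$ centers would be needed.

For (2), use all three necklaces and let $M=k-1$. Then $n=(2k-1)k$, so $n/k=2M+1$. As the necklaces are separated, no center serves points $v_i$ of two of them. Hence $\big((2k-1)+3\big)/2=k+1$ centers would be needed. ∎

*Proof of Theorem 4(2).* Take a regular $m$-gon with side length 2. Let the $v_i$ be its vertices and the $u_i$ the midpoints of its sides. Its shortest diagonal has length $4\cos(\pi/m)$, so for odd $m\ge5$ this is a $2\cos(\pi/m)$-necklace of scale 1.

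Write $2k-1$ as a sum of three odd numbers that differ by at most 2. The smallest of them is $m=2\lfloor(k-2)/3\rfloor+1$. For $k\ge8$ we have $m\ge5$ and $m\ge k/2$. Place the three polygons far apart and apply Lemma 5(2) with
$$\lambda=2\cos\frac\pi m\ \ge\ 2-\frac{\pi^2}{m^2}\ \ge\ 2-\frac{4\pi^2}{k^2}\ >\ 2-\frac{40}{k^2}.\qquad∎$$

**Example 1.** Three regular pentagons give an instance with $n=120$ and $k=8$. No outcome has a factor below $2\cos(\pi/5)\approx1.618$, which already exceeds the earlier bound $\sqrt2$. With three regular 33-gons we have $k=50$, and the factor is at least $1.99$. ⋄

### 3.2 The upper bound

Suppose we serve all balls that meet a given ball $B$ from the midpoint of $B$. The factor 2 is needed only for balls of about the same radius that barely touch $B$. If $B$ lies on the outside of the configuration, moving the center slightly inwards helps all such balls at once. The next lemma finds a ball that is both small enough and far enough outside.

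**Lemma 6.** *Let $\gamma=1/(256k^2)$. Consider a nonempty finite family of balls $B_j=B(p_j,r_j)$ in $\mathbb R^D$, no $k+1$ of which are pairwise disjoint. Then there are an index $i$ and a point $w$ such that $\|p_j-w\|\le(2-\gamma)r_j$ whenever $B_j\cap B_i\ne\emptyset$.*

*Proof.* If some $r_i$ is zero, take $w=p_i$. Otherwise, translate and rescale so that a smallest ball is $B(0,1)$.

Consider the intersection graph of the balls of radius at most 2, and let $\mathcal K$ be the component containing $B(0,1)$. Every second ball on a shortest path gives a pairwise disjoint family, so shortest paths have at most $2k$ vertices. The midpoints of adjacent balls are at most 4 apart. Hence
$$\|p_j\|\le8k\qquad\text{and}\qquad\gamma\|p_j\|^2\le\tfrac14\qquad\text{for all }B_j\in\mathcal K. \tag{3}$$

Choose $B_i\in\mathcal K$ minimizing $r_i-\gamma\|p_i\|^2$, and write $p=p_i$ and $\rho=r_i$. Comparing with $B(0,1)$ and using (3) gives $1\le\rho\le\frac54$. Set
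$$\theta=4\gamma\rho\in(0,1)\qquad\text{and}\qquad w=(1-\theta)p .$$
Let $B_j$ meet $B_i$, and write $r=r_j$ and $u=p_j-p$. Then $\|u\|\le r+\rho$ and $p_j-w=u+\theta p$.

If $r>2$, then $\theta\|p\|\le40\gamma k\le\frac14$ yields
$$\|p_j-w\|\le r+\tfrac54+\tfrac14\le\tfrac74r\le(2-\gamma)r .$$

If $r\le2$, then $B_j\in\mathcal K$. The choice of $i$ gives $r-\rho\ge\gamma\big(2\langle p,u\rangle+\|u\|^2\big)$. Multiplying by $\theta/\gamma=4\rho$, we get
$$2\theta\langle p,u\rangle\le4\rho(r-\rho)-\theta\|u\|^2 .$$
By (3), we also have $\theta\|p\|^2\le\rho\le\rho^2$. Therefore
$$
\begin{aligned}
\|p_j-w\|^2&=\|u\|^2+2\theta\langle p,u\rangle+\theta^2\|p\|^2\\
&\le(1-\theta)(r+\rho)^2+4\rho(r-\rho)+\theta\rho^2\\
&=4r^2-3(r-\rho)^2-\theta\big((r+\rho)^2-\rho^2\big)\\
&\le(4-\theta)r^2\ \le\ (4-4\gamma)r^2\ \le\ (2-\gamma)^2r^2.\qquad∎
\end{aligned}
$$

*Proof of Theorem 4(1).* Start with the balls $B(i,r(i))$ for $i\in N$. Each contains a large group, so no $k+1$ of them are pairwise disjoint. Apply Lemma 6, open a center at $w$, delete every ball that meets the chosen ball, and repeat until no ball is left.

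The chosen balls are pairwise disjoint, so at most $k$ centers are opened. When the ball of agent $j$ is deleted, the new center is within distance $(2-\gamma)r(j)$ of $j$. ∎

The algorithm uses polynomially many arithmetic operations, comparisons, and square roots. All its centers lie in the convex hull of the agents.

## 4 Individual fairness in geodesic spaces

Finally, we ask which spaces admit any constant below 2. A *geodesic* is a path whose length equals the distance between its endpoints. A metric space is *geodesic* if any two points are joined by one.

**Definition 4.** A *cycle* is the union $K=\sigma\cup\tau$ of a geodesic $\sigma$ and a path $\tau$ of finite length with the same endpoints, such that some point of $\sigma$ is not on $\tau$.

The geodesic spaces without cycles are the real trees (see, e.g., [8] for background). They include the line and all tree networks.

**Theorem 7.** *Let $\mathcal X$ be a geodesic space and $C=\mathcal X$.*

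1. *If $\mathcal X$ has no cycle, then every instance has a 1-individually fair outcome, even under the Droop quota.*
2. *If $\mathcal X$ has a cycle, then for every $\beta<2$ some instance has no $\beta$-individually fair outcome under the Droop quota.*
3. *If $\mathcal X$ has three pairwise disjoint cycles, then the conclusion of (2) also holds under the quota $n/k$.*

The algorithm of [9] achieves the factor 2 under either quota, so (2) and (3) are tight.

To prove the theorem, we need to find necklaces. A given cycle may have sharp corners, so we cannot simply place points along it. We instead replace it by a loop that is almost straight everywhere. We keep a piece of $\sigma$ and close it up by an almost cheapest path, where the cost forces the path to leave that piece head-on.

**Lemma 8.** *Let $K$ be a cycle in a geodesic space, and let $\lambda<2$ and $\delta>0$. Then there is a $\lambda$-necklace of scale at most $\delta$ whose points all lie within distance $\delta$ of $K$.*

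*Proof.* Let $K=\sigma\cup\tau$ and $p\in\sigma\setminus\tau$. Fix $\delta_0$ with $0<\delta_0<\min\{\delta/2,\,d(p,\tau)\}$, and fix $\eta\in(0,1)$ with $2-18\eta\ge\lambda$.

Let $L\ge3$ be sufficiently large, and rescale the metric so that $\delta_0=2L$. The total length of $\sigma$ and $\tau$ is then $cL$, where $c$ does not depend on $L$. Let $x$ and $y$ be the two points of $\sigma$ at distance $L$ from $p$, so that $d(x,y)=2L$. Define
$$g(z)=\min\{d(z,p),\ 2L,\ 4L-d(z,K)\}\qquad\text{and}\qquad\omega(z)=e^{-\eta(g(z)-L)} .$$
The function $g$ is 1-Lipschitz, $g(x)=g(y)=L$, and $\omega\ge e^{-\eta L}$ everywhere. The *cost* of a path is the integral of $\omega$ along it with respect to arc length.

One path from $x$ to $y$ follows $\sigma$ away from $p$, runs through $\tau$, and returns along $\sigma$. Its cost is at most $I+cLe^{-\eta L}$, where $I=2\int_0^Le^{-\eta s}\,ds$.

Let $\pi\colon[0,\ell]\to\mathcal X$ be a path from $x$ to $y$, parametrized by arc length, whose cost is within $\eta e^{-\eta L}$ of the infimum. Note that $\ell\ge2L$. For $s\in[0,\ell]$, write $\bar s=\min\{s,\ell-s\}$.

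*Step 1: the path moves away from $p$ at both ends.* We claim that
$$g(\pi(s))\ \ge\ L+\min\{\bar s,3\}-\eta\qquad\text{for all }s.\tag{4}$$
Let $b(s)=e^{-\eta\bar s}$ if $\bar s\le L$, and $b(s)=0$ otherwise. Since $g(\pi(s))\le L+\bar s$, we have $\omega(\pi(s))\ge b(s)$. Since $b$ integrates to $I$,
$$\int_0^\ell\big(\omega(\pi(s))-b(s)\big)\,ds\ \le\ (cL+1)e^{-\eta L}.\tag{5}$$

Suppose that (4) fails at some point. Both sides of (4) are 1-Lipschitz in $s$, so $g(\pi(s))\le L+\min\{\bar s,3\}-\eta/2$ holds on an interval of length $\eta/4$. On this interval, the integrand in (5) is at least
$$e^{-\eta\min\{\bar s,3\}}\big(e^{\eta^2/2}-1\big)\ \ge\ e^{-3\eta}\eta^2/2 .$$
So the integral is at least $e^{-3\eta}\eta^3/8$. For large $L$ this contradicts (5), which proves (4).

In particular, $g>0$ along $\pi$. Thus $\pi$ stays within distance $4L=2\delta_0$ of $K$.

*Step 2: the path has no local shortcuts.* We claim that
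$$d(\pi(s),\pi(s'))\ \ge\ \min\{|s-s'|,2\}-9\eta\qquad\text{for all }s,s'.\tag{6}$$
Let $q$ be the left-hand side, let $\mu=\min\{|s-s'|,2\}$, and let $\omega_0=\omega(\pi(s))$. We may assume that $q\le2$.

Within distance 2 of $\pi(s)$, the weight $\omega$ differs from $\omega_0$ by a factor of at most $e^{2\eta}$. So the part of $\pi$ between $s$ and $s'$ costs at least $\omega_0e^{-2\eta}\mu$. A geodesic between its endpoints costs at most $\omega_0e^{2\eta}q$.

Replacing that part by the geodesic saves at most $\eta e^{-\eta L}\le\eta\omega_0$. Thus $e^{-2\eta}\mu\le e^{2\eta}q+\eta$, and so $q\ge e^{-4\eta}\mu-\eta\ge\mu-9\eta$.

*Step 3: closing the loop.* Follow $\pi$ by the part of $\sigma$ from $y$ to $x$. This gives a closed path $\Gamma$ of length $\Lambda=\ell+2L$. We claim that any two points $z,z'$ whose parameters on $\Gamma$ have cyclic distance $\Delta$ satisfy
$$d(z,z')\ \ge\ \min\{\Delta,2\}-9\eta .\tag{7}$$
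If both are on $\pi$, this follows from (6). If both are on the part of $\sigma$, it holds because $\sigma$ is a geodesic.

Otherwise, let $z'=\pi(s)$, and let $z$ lie on the part of $\sigma$, at distance $a$ from the nearer of $x$ and $y$. Then $d(z,p)=L-a$, so (4) gives
$$d(z,z')\ \ge\ d(z',p)-d(z,p)\ \ge\ a+\min\{\bar s,3\}-\eta .$$
This proves (7) if $a+\bar s\ge2$. It also proves (7) if $a+\bar s<2$ and both $a$ and $\bar s$ are measured from the same one of $x$ and $y$, since then $\Delta\le a+\bar s$. In the remaining case, $d(z,z')\ge d(x,y)-2\ge2$.

*Step 4: the necklace.* Let $m$ be the least odd integer with $m\ge\Lambda$, and let $h=\Lambda/m\in[\frac12,1]$. Set $v_i=\Gamma(ih)$, $u_i=\Gamma((i+\frac12)h)$, and $\rho=h/2$. Each $u_i$ is within distance $\rho$ of $v_i$ and $v_{i+1}$. By (7), non-adjacent points satisfy
$$d(v_i,v_j)\ \ge\ 2h-9\eta\ \ge\ (2-18\eta)h\ \ge\ 2\lambda\rho .$$
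Finally, $m\ge5$ and $\rho\le\delta_0$. Undoing the rescaling completes the proof. ∎

*Proof of Theorem 7.* Part (2) follows from Lemma 8 and Lemma 5(1), with any $\lambda\in(\beta,2)$.

For (3), the three cycles are compact and disjoint, so their pairwise distances exceed $6\delta$ for some $\delta>0$. The three necklaces given by Lemma 8 are then separated. Their total length is odd, so Lemma 5(2) applies.

For (1), write $B_j=B(j,r(j))$ and fix a point $o$. Among the remaining agents, choose $i$ maximizing $d(o,i)-r(i)$. If this value is at most 0, a center at $o$ lies in all remaining balls. Otherwise, let $w$ be the point at distance $r(i)$ from $i$ on a geodesic from $i$ to $o$. We claim that $w$ lies in every remaining ball $B_j$ that meets $B_i$.

Suppose that $w\notin B_j$, and let $z\in B_i\cap B_j$. Follow geodesics from $i$ to $z$, from $z$ to $j$, and from $j$ to $o$. As there is no cycle, this path contains $w$. The first geodesic can contain $w$ only if $w=z$, and the second lies in $B_j$. So $w$ lies on the third, and
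$$d(o,j)-r(j)=d(o,w)+d(w,j)-r(j)>d(o,w)=d(o,i)-r(i),$$
contradicting the choice of $i$.

Now open $w$, delete the agents whose balls meet $B_i$, and repeat. The chosen balls are pairwise disjoint and each contains a large group, so at most $k$ centers are opened. ∎

## 5 Conclusion and future work

We showed that the joint guarantee of Kellerhals and Peters is optimal: a rule that keeps the best factor for individual fairness must accept $1+\sqrt2$ for proportional fairness. We also showed that the factor 2 for individual fairness is already necessary in the Euclidean plane and, under the Droop quota, in every geodesic space other than a tree.

The full trade-off between the two notions is not yet known. For 2-proportionally fair outcomes, the best factor for individual fairness lies between $\frac52$ and 3. Is the curve of Theorem 1 attainable? Our instances also rely on individual fairness to rule out the candidates to which groups deviate. They therefore leave open whether $1+\sqrt2$ is optimal for proportional fairness alone with arbitrary candidate sets.
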